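# The price of explainability for $k$-medians in every $\ell_p$ norm, $1\le p\le\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-medians clustering under the $\ell_p$ norm when the clusters must be the leaves of an axis-aligned decision tree. The worst-case loss caused by this restriction is called the price of explainability. It is known to be $\Theta(\log k)$ for $p=1$, while the best published upper bound for general finite $p$ is $O(p\log^{1+1/p-1/p^2}k\,\log\log k)$. We show that the price is
$$\Theta\big(\log k\cdot\log(1+\min\{p,\log k\})\big)$$
for all $k\ge2$ and all $1\le p\le\infty$, with absolute constants. The price therefore grows with $p$, but only logarithmically, and it equals $\Theta(\log k\log\log k)$ for the maximum norm. The upper bound comes from a random tree whose cuts are drawn around differentially private anchor points. The lower bound comes from an isoperimetric inequality for boxes.

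## 1. Introduction

A decision tree that compares one feature with a threshold at each node is one of the simplest ways to describe a clustering. Dasgupta, Frost, Moshkovitz and Rashtchian [2] asked how much clustering quality is lost when such a tree, with one leaf per cluster, replaces the nearest-center rule.

For $k$-medians in $\ell_1$ the answer is $\Theta(\log k)$, and completely random cuts attain it [8, 13]. Those analyses rely on the cuts coming from one fixed distribution. If an unlucky cut separates a point from its center, one can delete that cut and leave the rest of the experiment unchanged. For $p>1$ uniform cuts perform poorly [11], and the known algorithms adapt the distribution to the current node. One cut then changes all later ones, and the resulting bounds lose factors in both $k$ and $p$.

In this paper we determine the price of explainability as a function of both parameters. Our construction has three parts.

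- Each node keeps an *anchor* and draws a large pool of random cuts around it. Anchors are updated by a rule that is differentially private with respect to the cuts. Deleting one cut therefore has a bounded effect on the law of all future pools.
- A node immediately uses only a carefully thinned part of its pool. These cuts shrink the node quickly and separate few points from their centers per bit of entropy gained. The factor $\log p$ arises here.
- The rest of the pool is applied $O(p^2)$ scales later, when mistakes have become cheap. The adaptive thinning thus changes only when a cut is applied. Hölder's inequality turns the delay into a loss of $(\mathrm{poly}\,p)^{1/p}=O(1)$.

We also construct data sets on which every tree loses the additional logarithmic factor. To our knowledge, this is the first lower bound for explainable $k$-medians in $\ell_p$ that exceeds $\log k$ by more than a constant factor.

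Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the construction, Section 5 states the results, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Prior work

For the $\ell_1$ norm, Dasgupta et al. [2] proved the bounds $O(k)$ and $\Omega(\log k)$. Random cuts reduced the upper bound to $O(\log^2k)$ [7] and $O(\log k\log\log k)$ [5, 12], and finally to $O(\log k)$ [8, 13].

For the Euclidean norm, Makarychev and Shan [12] proved the bounds $O(\log^{3/2}k)$ and $\Omega(\log k)$. The closest work to ours is by Makarychev, Papanikolaou and Shan [11], who treat every finite $p$. We take from [11, 12] the cut density $p|\theta-a_i|^{p-1}$ around an anchor $a$, the use of coordinate-wise medians to force progress, and the idea of following a fallback center after a mistake. Their algorithms are efficient and do not look at the data. Ours uses the costs of the $k$ reference clusters, and we make no claim about its running time.

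| Norm | Best earlier upper bound | This paper |
|---|---|---|
| $\ell_1$ | $O(\log k)$ [8, 13] | $\Theta(\log k)$ |
| $\ell_2$ | $O(\log^{5/4}k\log\log k)$ [11] | $\Theta(\log k)$ |
| $\ell_p$, $2\le p\le\log k$ | $O(p\log^{1+1/p-1/p^2}k\log\log k)$ [11] | $\Theta(\log p\log k)$ |
| $\ell_p$, $\log k\le p\le\infty$ | the same, for finite $p$ [11] | $\Theta(\log k\log\log k)$ |

Several of our tools come from other areas. The choice of thresholds is a form of Seymour's region growing [15], and is related to Indyk's decision trees for nearest neighbors in $\ell_\infty$ [9]. Anchors are chosen by the exponential mechanism [14]. Differential privacy [4] serves only as a stability property, as it does in adaptive data analysis [3]. The accuracy of the anchors follows from a telescoping sum over scales in the spirit of [6].

Our lower bound combines the template of [2], in which random centers are surrounded by small perturbations, with a product measure that has doubly exponential tails. Such measures and their isoperimetry were used by Andoni, Croitoru and Pătraşcu [1] to prove lower bounds for nearest-neighbor search.

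## 3. Preliminaries

### 3.1 Differential privacy and Poisson processes

Given scores $N(q)$ on a finite set, the exponential mechanism [14] outputs $q$ with probability proportional to $e^{-N(q)}$. We need only the following form of its privacy guarantee.

**Fact 3.1.** *If every score increases by $0$ or $1$, then no output probability increases by more than a factor $e$.*

Indeed, the numerator does not increase, and the normalizing sum decreases by at most a factor $e$.

**Fact 3.2** (Mecke equation; see [10, Theorem 4.1]). *If $\Xi$ is a Poisson process with finite intensity measure $\xi$, then for every measurable $g\ge0$,*
$$\mathbb E\sum_{z\in\Xi}g(z,\Xi)=\int\mathbb E\,g(z,\Xi\cup\{z\})\,\xi(dz).$$

### 3.2 The model

We write $\|\cdot\|$ for the $\ell_p$ norm and $\log$ for the binary logarithm. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

A *cut* $\omega=(i,\theta)$ divides $\mathbb R^d$ into $\{z_i\le\theta\}$ and $\{z_i>\theta\}$. A *threshold tree* $T$ has a cut at each inner node and a representative point at each leaf. We write $T(x)$ for the representative of the leaf that $x$ reaches.

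For a finite multiset $X$, the cost of $T$ is $\sum_{x\in X}\|x-T(x)\|$. The unconstrained optimum is
$$\mathrm{OPT}(X)=\min_{|U|=k}\ \sum_{x\in X}\min_{c\in U}\|x-c\|.$$

**Definition 3.3.** The price of explainability $\mathrm{PoE}_p(k)$ is the supremum, over all $d$ and all $X\subset\mathbb R^d$ with $\mathrm{OPT}(X)>0$, of the least cost of a threshold tree with at most $k$ leaves divided by $\mathrm{OPT}(X)$.

For the upper bound, fix a set $U$ of $k\ge2$ distinct *centers*, scaled to have diameter $1$. Fix also a probability vector $\pi$ on $U$ with $\pi(c)\ge1/(2k)$ for all $c$.

Let $\mathcal C$ be the set of cuts that have centers on both sides. It carries the measure $d\omega$, which is Lebesgue measure in each coordinate. Let $S(y,z)\subseteq\mathcal C$ be the set of cuts that separate $y$ from $z$.

The *cell* of a leaf is the set of centers in it. To *apply* a cut to a leaf means to split the leaf if its cell has centers on both sides, and to do nothing otherwise. When all cells are singletons, each leaf is represented by its center.

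For finite $p$ and $a\in U$, define a density on $\mathcal C$ by
$$\mu_a(i,\theta)=p\,|\theta-a_i|^{p-1}.$$
We use the same letter for a density and its measure, and we take $0^0=1$. For all $c,q\in U$ and $z\in\mathbb R^d$,
$$\mu_a(S(c,z))\le p\,\|z-c\|\,\big(\|c-a\|+\|z-c\|\big)^{p-1},\tag{1}$$
$$\mu_a(S(c,q))\ge2^{1-p}\|c-q\|^p.\tag{2}$$
For (1), bound the density in coordinate $i$ by $p(|c_i-a_i|+|z_i-c_i|)^{p-1}$ and use the inequalities of Hölder and Minkowski. For (2), note that among intervals of a given length, the one centered at $a_i$ has the least measure.

## 4. Algorithms

Let $L=\lceil\log(2k)\rceil$. The algorithms assume $1\le p\le L$. Larger exponents will be reduced to $p=L$. The parameters are
$$P=\lceil p\rceil+1,\qquad K=2+\ln P,\qquad\beta=8K(P+1),$$
$$A=\beta^p,\qquad\varepsilon=2^{-10p^2},\qquad m=\lceil\log(A/\varepsilon)\rceil.$$
Since $K\le4p$ and $P+1\le\min\{4p,2L\}$, we have
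$$\beta\le2^{9p},\qquad\beta\le16KL,\qquad m\le20p^2.\tag{3}$$

Algorithm 1 determines which cuts a cell uses immediately.

> **Algorithm 1: the density $\lambda_{W,a}$**
>
> **Input:** a cell $W$ and an anchor $a$.
>
> For each coordinate $i$, let $y_i$ be a $\pi$-weighted median of $\{q_i:q\in W\}$ that is attained by a center.
>
> For each $i$ and each sign $\pm$, call $\pm(z-y_i)$ the *offset* of a number $z$. For $\theta>0$, let $f(\theta)\le1/2$ be the fraction of $\pi(W)$ carried by centers whose $i$-th coordinate has offset greater than $\theta$.
>
> For each $i$, each sign and each $h\in\{2^n:n\in\mathbb Z\}$, define a *band* as follows.
>
> 1. Put $w=h/K$ and $\theta_1=h$. For $s=1,\dots,P$, put $\theta_{s+1}=\theta_s+w/s$.
> 2. Let $s$ be the first index in $\{1,\dots,P\}$ with $f(\theta_{s+1})>f(\theta_s)/2$, and call the band *flat*. If there is no such index, put $s=P+1$ and call the band *steep*. In both cases $\theta_s$ is the *base* of the band.
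> 3. The *window* of the band consists of the cuts in $\mathcal C$ in coordinate $i$ whose threshold has offset in $[\theta_s+\frac w{2s},\,\theta_s+w]$ and lies at distance at least $\frac w{8s}$ from $a_i$.
>
> **Output:** the density that equals $Kh^{p-1}$ on each window and $0$ elsewhere.

The offsets of a window lie in $(h,2h]$, because $1+\sum_{s\le P}1/s\le K$. Hence the windows are disjoint. Theorem 5.1 shows that $\lambda_{W,a}\le A\mu_a$, so this density can be obtained by thinning $A\mu_a$. Algorithm 2 does this in Stage 1.

> **Algorithm 2: the random tree**
>
> **Input:** $U$ and $\pi$.
>
> Start with one leaf, and give it an arbitrary anchor in $U$.
>
> In epoch $j=0,1,2,\dots$, process every current leaf independently. If its anchor is $a$, draw two independent Poisson processes of cuts:
>
> - the *pool* $\Xi_j$, with intensity $A\,2^{jp}\mu_a$;
> - the *probes* $\Pi_j$, with intensity $\varepsilon\,2^{jp}\mu_a$.
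>
> Each point also receives an independent uniform time $t\in[0,1]$ and an independent uniform mark $u\in[0,1]$. Within a stage, points are taken in order of time. They act on the current leaves of the subtree being grown.
>
> **Stage 1.** Apply each point $(\omega,t,u)\in\Xi_j$ to every leaf whose cell $W$ satisfies $u\,A\,\mu_a(\omega)<\lambda_{W,a}(\omega)$.
>
> **Stage 2.** If $j\ge m$, take the pool $\Xi_{j-m}$ drawn by the ancestor in epoch $j-m$, and apply all its cuts to all leaves.
>
> **Stage 3.** Apply all cuts of $\Pi_j$ to all leaves.
>
> **New anchors.** For each resulting leaf, take any center $c'$ in its cell. Draw its anchor from all of $U$ by the exponential mechanism with scores $N(q)=|\Pi_j\cap S(c',q)|$.
>
> **Output:** the tree $T$, once all cells are singletons.

After Stage 3, no probe separates two centers of the same cell. The scores therefore do not depend on the choice of $c'$. In Stage 1, a cell $W$ receives cuts at rate $2^{jp}\lambda_{W,a}$. For the analysis we let the epochs continue forever, in singleton cells as well.

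## 5. Theoretical results

Theorems 5.1–5.4 assume $1\le p\le L$. We begin with two technical results. The first compares the density of cuts near a typical center with the rate at which those cuts produce entropy. Let $H_W(\omega)$ be the binary entropy of the proportions in which $\omega$ divides the weight of $W$.

**Theorem 5.1.** *Let $\lambda=\lambda_{W,a}$, and let $y$ be the vector of medians in Algorithm 1. There are nonnegative vectors $b_W(c)\in\mathbb R^d$, one for each $c\in W$, such that:*

*(a) $\lambda\le A\mu_a$;*

*(b) $\lambda(S(q,y))\ge4^{-p-1}\|q-y\|^p$ for all $q\in W$;*

*(c) $\lambda(i,\theta)\le K\max\{b_W(c)_i,\ \beta|x_i-c_i|\}^{p-1}$ whenever $c\in W$, $x\in\mathbb R^d$ and $(i,\theta)\in S(c,x)$;*

*(d) $\sum_{c\in W}\pi(c)\|b_W(c)\|^p\le16\,\pi(W)\int H_W(\omega)\lambda(\omega)\,d\omega$.*

The second result says that the anchors follow every center closely. Its bound does not depend on the number of scales in $U$.

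**Theorem 5.2.** *Fix $c\in U$, and let $\rho_j$ be the distance from $c$ to the anchor of its leaf in epoch $j$. Then*
$$\sum_{j\ge0}2^{jp}\,\mathbb E\rho_j^p\le2^{8p}L/\varepsilon.$$

### 5.1 Upper bound

Put $R_j=512\,L^{1/p}2^{-j}$. Call a run *regular* if the following two conditions hold for every ordered pair of distinct centers $q,q'$, where $j\ge0$ is defined by $R_{j+1}<\|q-q'\|\le R_j$.

- **(R1)** After epoch $j$, the centers $q$ and $q'$ are in different cells.
- **(R2)** The pool drawn in epoch $j$ by the leaf of $q$ has at least two cuts in $S(q,q')$.

In a regular run, every cell has diameter at most $R_j$ at the start of epoch $j$, and the output has exactly $k$ leaves.

Let $W_{j,t}(c)$ be the cell of $c$ just before time $t$ in Stage 1 of epoch $j$. Define the *load* of $c$ by
$$\Gamma_c=\mathbb E\sum_{j\ge0}2^{jp}\int_0^1\|b_{W_{j,t}(c)}(c)\|^p\,dt.$$

**Theorem 5.3.** *A run is regular with probability at least $1/2$. Moreover, $\sum_c\pi(c)\Gamma_c\le16L$.*

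The next theorem is the main step. The large parameters $A$ and $1/\varepsilon$ do not appear in its bound.

**Theorem 5.4.** *For every $c\in U$ and $x\in\mathbb R^d$,*
$$\mathbb E\big[\|T(x)-c\|\,\mathbf 1_{\mathrm{regular}}\big]\le O(K)\,(L+\Gamma_c)\,\|x-c\|.$$

Choosing $\pi$ according to the costs of the clusters gives a guarantee for a whole data set. A rescaling of the coordinates extends it to all exponents.

**Theorem 5.5.** *Let $1\le p\le\infty$. Let $U$ be a set of $k\ge2$ centers, and let each point $x$ of a finite multiset $X$ be assigned a center $c(x)\in U$. Then some threshold tree $T$ with one center in each leaf satisfies*
$$\sum_{x\in X}\|T(x)-c(x)\|\le O\big(\log k\cdot\log(1+\min\{p,\log k\})\big)\sum_{x\in X}\|x-c(x)\|.$$

### 5.2 Lower bound

The matching lower bound holds even when the tree may choose its representatives freely.

**Theorem 5.6.** *There is an absolute constant $k_0$ with the following property. For all $k\ge k_0$ and $1\le p\le\infty$, there is a data set $X$ in dimension $\lceil k^{1/5}\rceil$ with $\mathrm{OPT}(X)>0$ on which every threshold tree with at most $k$ leaves has cost*
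$$\Omega\big(\log k\cdot\log(1+\min\{p,\log k\})\big)\cdot\mathrm{OPT}(X).$$

Apply Theorem 5.5 to optimal centers and use the triangle inequality. Together with Theorem 5.6, and with the trivial bound $\mathrm{PoE}_p(k)\ge1$ for $k<k_0$, this gives our main result.

**Theorem 5.7.** *For all $k\ge2$ and $1\le p\le\infty$,*
$$\mathrm{PoE}_p(k)=\Theta\big(\log k\cdot\log(1+\min\{p,\log k\})\big).$$

In particular, if $p$ varies with $k$, the price is $O(\log k)$ exactly when $p$ stays bounded. It reaches its largest order, $\log k\log\log k$, as soon as $p$ is a fixed positive power of $\log k$.

## 6. Conclusions

We determined the price of explainability for $k$-medians, up to absolute constants, for every number of clusters and every $\ell_p$ norm. The upper bound combines a stable source of random cuts with an adaptive rule that decides only when each cut is used. We did not optimize the constants. It remains open whether the same bound is attained by an efficient algorithm that sees only the centers.

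---

# Supplementary Material

## 7. The upper bound

### 7.1 The cut density

**Proof of Theorem 5.1.**

(a) On a window we have $|\theta-a_i|\ge h/(8Ks)\ge h/\beta$. Hence
$$Kh^{p-1}\le K\beta^{p-1}|\theta-a_i|^{p-1}\le A\mu_a(i,\theta).$$

(b) Before it is intersected with $\mathcal C$, a window has length at least $w-\frac w{2s}-\frac w{4s}\ge\frac w4$. Its mass is therefore at least $h^p/4$.

If $q_i\ne y_i$, take the band on the side of $q_i$ with $|q_i-y_i|/4<h\le|q_i-y_i|/2$. Up to an endpoint, all its thresholds lie between $y_i$ and $q_i$, so they belong to $S(q,y)$. They contribute at least $4^{-p-1}|q_i-y_i|^p$. Now sum over $i$.

(c) Let $b_W(c)_i$ be the largest $h$ among the bands of coordinate $i$ whose base is smaller than the offset of $c_i$. If there is no such band, let it be $0$.

Suppose a cut in the window of a band of size $h$ separates $c$ from $x$. If the offset of $c_i$ exceeds the base, then $h\le b_W(c)_i$. Otherwise $|x_i-c_i|\ge w/(2s)\ge h/\beta$.

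(d) Fix a coordinate and a sign. Put $M_h=h^pf(\theta_s)$, where $\theta_s$ is the base of the band of size $h$. The sum $\sum_hM_h$ is finite, since $f$ vanishes for large arguments. By the choice of $s$,
$$f(\theta_s)\le2^{1-s}f(h)\le2^{-s}.$$

For a steep band, $M_h\le2^{-p-1}h^pf(h)\le M_{h/2}/2$. The last step holds because the base of the band of size $h/2$ is at most $h$. It follows that
$$\sum_hM_h\le2\sum_{h\text{ flat}}M_h.$$

For a flat band and $\theta\in[\theta_s,\theta_{s+1}]$, we have $f(\theta_s)/2<f(\theta)\le2^{-s}$. Almost every cut with such an offset therefore belongs to $\mathcal C$ and has
$$H_W\ge f(\theta)\log\frac1{f(\theta)}\ge\frac{s\,f(\theta_s)}2.$$
The window contains a set of these cuts of length at least $w/(4s)$, and hence of mass at least $h^p/(4s)$. So the band contributes at least $M_h/8$ to $\int H_W\lambda$.

Finally, by the definition of $b_W$, the quantity $\sum_c\pi(c)\|b_W(c)\|^p/\pi(W)$ is at most the sum of $M_h$ over all coordinates, signs and sizes. This proves (d). ∎

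### 7.2 The anchors

**Proof of Theorem 5.2.** For $j\in\mathbb Z$ put $\alpha_j=\varepsilon2^{jp}$, and let
$$F(\alpha)=\ln\sum_{q\in U}e^{-\alpha\|q-c\|^p}.$$
The function $F$ is nonincreasing and takes values in $[0,\ln k]$.

Condition on the anchor $a$ of $c$ in epoch $j$. The score $N(q)$ is Poisson with mean $v(q)=\alpha_j\mu_a(S(c,q))$. Let $Z=\sum_qe^{-N(q)}$, and let $a'$ be the next anchor. Jensen's inequality gives
$$\tfrac14\,\mathbb E[v(a')\mid\Pi_j]\le\ln\sum_qe^{v(q)/4-N(q)}-\ln Z.\tag{4}$$

We have $\mathbb Ee^{-N(q)}=e^{-(1-1/e)v(q)}\le e^{-v(q)/2}$. By concavity of the logarithm and by (2), the first term on the right of (4) has expectation at most
$$\ln\sum_qe^{-v(q)/4}\le F(2^{-1-p}\alpha_j)\le F(\alpha_{j-2}).$$

For the second term, let $\eta=2^{-5p}$ and $n=\lceil5p-3\rceil$. Use (1) separately in the cases $\|q-c\|\le\eta\rho_j$ and $\|q-c\|>\eta\rho_j$. This gives
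$$v(q)\le p2^{p-1}\alpha_j\big(\eta\rho_j^p+\eta^{1-p}\|q-c\|^p\big)\le p2^{p-1}\eta\,\alpha_j\rho_j^p+\alpha_{j+n}\|q-c\|^p.$$
The log-sum-exp function is convex, so
$$\mathbb E\ln Z\ge\ln\sum_qe^{-v(q)}\ge F(\alpha_{j+n})-p2^{p-1}\eta\,\alpha_j\rho_j^p.$$

By (2), $\alpha_{j+1}\rho_{j+1}^p\le2^{2p-1}v(a')$. Put $g_j=\alpha_j\mathbb E\rho_j^p$. Since $p2^{3p}\eta\le1/2$, the preceding estimates yield
$$g_{j+1}\le2^{2p+1}\big(F(\alpha_{j-2})-F(\alpha_{j+n})\big)+g_j/2.$$
The differences of $F$ sum to at most $(n+2)\ln k\le5pL$, and $g_0\le1$. Every partial sum of the $g_j$ is therefore at most $2+20p\,4^pL\le2^{8p}L$. ∎

### 7.3 Regularity and load

**Proof of Theorem 5.3.** Fix $q,q'$ and $j$ as in the definition of a regular run.

As long as $q$ and $q'$ share a cell in Stage 1 of epoch $j$, one of them is at distance at least $\|q-q'\|/2$ from the median vector of that cell. Call a cut *useful* if it is applied to the cell and separates $q$ or $q'$ from the median vector. By Theorem 5.1(b), useful cuts arrive at rate at least
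$$\tfrac14\big(2^j\|q-q'\|/8\big)^p\ge\tfrac14\,32^pL\ge8L.$$

A useful cut either separates the pair or leaves it in a cell of at most half the weight. A cell containing both centers has weight at least $1/k$. So the pair survives at most $L$ useful cuts.

Let $Y_t$ count the useful cuts up to time $t$. The process
$$2^{-Y_t}e^{4Lt}\,\mathbf 1\{q,q'\text{ share a cell at time }t\}$$
is a supermartingale. Hence (R1) fails with probability at most $2^Le^{-4L}\le(2k)^{-4}$.

Given the anchor, the number of cuts in (R2) is Poisson. By (2), its mean is at least $8L$. So (R2) fails with probability at most $2e^{-4L}\le(2k)^{-4}$. A union bound over the ordered pairs proves the first claim.

For the second claim, consider the entropy under $\pi$ of the partition of $U$ into cells. It never decreases and never exceeds $\log k$. Applying $\omega$ to a cell $W$ increases it by $\pi(W)H_W(\omega)$. Counting only the expected increase during Stage 1, we get
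$$\mathbb E\sum_j2^{jp}\int_0^1\sum_W\pi(W)\int H_W(\omega)\lambda_{W,a}(\omega)\,d\omega\,dt\le\log k.$$
Here $W$ ranges over the cells just before time $t$, each with its own anchor $a$. Theorem 5.1(d) now gives $\sum_c\pi(c)\Gamma_c\le16L$. ∎

### 7.4 The cost of one point

**Proof of Theorem 5.4.** Put $r=\|x-c\|$ and $S=S(c,x)$. We may assume $r>0$. Let $J$ be the largest integer with
$$2^Jr\le\frac{L^{1/p}}{16KL}.\tag{5}$$
Then $R_J\le2^{14}KLr$. If $J\le0$, then $R_J\ge1\ge\|T(x)-c\|$ and we are done. So assume $J\ge1$. All sums over $j$ below run over $0\le j<J$.

By (3) and (5),
$$\sum_j(2^j\beta r)^p\le L.\tag{6}$$
Define $\Gamma'=\sum_j2^{jp}\,\mathbb E(\rho_j+r)^p$. Theorem 5.2 and (6) give $\Gamma'\le2^{9p}L/\varepsilon$. By the choice of $\varepsilon$ and $m$,
$$\varepsilon p\,(\Gamma')^{1-1/p}\le L^{1-1/p},\qquad Ap\,(\Gamma')^{1-1/p}\le2^mL^{1-1/p}.\tag{7}$$

**Step 1: histories.** The *history* of a point is the sequence $(a_l,\Xi_l,\Pi_l)_{l\ge0}$ of anchors, pools and probes of the leaves that it occupies at the starts of the epochs. For any such sequence, define the following.

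- $V_l$ is the set of centers that are not separated from $c$ by any pool or probe cut drawn before epoch $l$, whether or not that cut has been applied. For $l\le0$ we have $V_l=U$.
- $\tau(\omega)$ is the supremum of those $l$ for which some $q\in V_l$ has $\omega\in S(c,q)$.
- $\sigma_j$ is the first epoch $l\ge\max\{j-m,0\}$ in which $\Xi_l\cup\Pi_l$ has a cut in $S$. It is $\infty$ if there is no such epoch.
- $\nu_j(\omega)=\min\{\tau(\omega),\sigma_j,J\}$.

The event $\{\nu_j(\omega)\le l\}$ depends only on the entries of the sequence with index at most $l$. So $\nu_j(\omega)$ is a stopping time.

If the tree never separates $x$ from $c$, then $T(x)=c$. Otherwise, let $z$ be the Poisson point whose cut $\omega\in S$ separates them.

If $z$ was drawn in an epoch numbered $J$ or higher, then $\|T(x)-c\|\le R_J$ in a regular run. It remains to treat points $z$ drawn in an epoch $j<J$. The separation then occurs in epoch $j+D$, where $D=m$ if it occurs in Stage 2 and $D=0$ otherwise.

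Delete $z$ from the history of $x$, and call the result the *reduced history*.

**Step 2: what happens after the separation.**

**Lemma 7.1.** *Compute $\tau$ and $\nu_j$ from the reduced history, and put $n=\max\{j+D,\nu_j(\omega)\}$. Then:*

*(i) $\tau(\omega)\ge j-m$.*

*(ii) In a regular run, $\|T(x)-c\|\le2R_n$.*

*(iii) For every $l<n$, the scores used to draw the anchor $a_{l+1}$ of $x$ are $|\Pi_l\cap S(c,\cdot)|$, with $\Pi_l$ taken from the reduced history. The only exception is when $z$ is a probe and $l=j$. In that case each score is larger by $0$ or $1$.*

*Proof.* The cut $\omega$ splits the cell of $c$ in epoch $j+D$. So that cell contains a center on the other side of $\omega$. All cuts drawn before epoch $j-m$ have already been applied, so this center lies in $V_{j-m}$. This proves (i).

Before epoch $j+D$, the points $x$ and $c$ share a leaf. This proves (iii) for $l<j+D$. It also proves (ii) when $n=j+D$.

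Now let $n=\nu_j(\omega)>j+D$. Since $n\le\tau(\omega)$, there is a center $q\in V_n$ with $\omega\in S(c,q)$. Among the points drawn before epoch $n$, only $z$ separates $q$ from $c$. So $q$ stays with $c$ and $x$ until $z$ separates those two, and then it goes to the side of $x$.

Every other cut applied between that moment and the start of epoch $n$ was drawn in an epoch in $[j-m,n)$. Such a cut is not in $S$, because $n\le\sigma_j$. It is not in $S(c,q)$, because $q\in V_n$. Hence it does not separate $x$ from $q$. So $q$ is still in the cell of $x$ at the start of epoch $n$.

For $j+D\le l<n$, we may therefore compute the scores with $c'=q$. No probe of the reduced history in these epochs separates $q$ from $c$, which gives (iii).

In a regular run, (R1) gives $\|T(x)-q\|\le R_n$. The pools of $q$ before epoch $n$ contain at most one cut in $S(q,c)$, so (R2) gives $\|q-c\|\le R_n$. This proves (ii). ∎

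**Step 3: passing to the history of $c$.** Fix an epoch $j<J$ and one of the three stages. Consider the contribution to $\mathbb E[\|T(x)-c\|\mathbf 1_{\mathrm{regular}}]$ from separations made in that stage by a point drawn in epoch $j$.

By Lemma 7.1, this contribution is at most the expected sum, over the points $z$ of the relevant process, of
$$2R_n\,\mathbf 1\{\tau(\omega)\ge j-m\}\,\mathbf 1\{z\text{ separates }x\text{ from }c\text{ in that stage}\}.$$
This expression no longer refers to regularity.

Apply Fact 3.2, conditionally on the earlier epochs and on $a_j$. The sum becomes an integral over $z$ of an expectation in an experiment where $z$ is inserted by hand.

In that experiment, the pools and probes of the reduced history have the same conditional laws, given the past and the current anchor, as those in the history of $c$. Only the anchor probabilities can differ.

The index $n$ is a bounded stopping time. Whether $z$ separates $x$ from $c$ is decided by the entries with index at most $j+D\le n$. On that event, Lemma 7.1(iii) and Fact 3.1 show that the product of the probabilities of $a_1,\dots,a_n$ is at most $e$ times the corresponding product for $c$.

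We may therefore replace the reduced history by the history of $c$, at the cost of a factor $e$. After this replacement we discard the separation event. In Stage 1 we keep one of its consequences, namely that the mark of $z$ passes the test for the cell $W_{j,t}(c)$. That cell depends only on earlier points.

Integrating over the mark, we find that the contribution is at most
$$2eR_0\,\mathbb E\int_0^1\!\!\int_S2^{-j}\,\phi_{j,t}(\omega)\,\zeta_j(\omega)\,d\omega\,dt.\tag{8}$$
The expectation is now over the history of $c$, and
$$\zeta_j(\omega)=2^{-\max\{D,\ \nu_j(\omega)-j\}}\,\mathbf 1\{\tau(\omega)\ge j-m\}.$$
The density $\phi_{j,t}$ equals $2^{jp}\lambda_{W_{j,t}(c),a_j}$ in Stage 1, $A2^{jp}\mu_{a_j}$ in Stage 2, and $\varepsilon2^{jp}\mu_{a_j}$ in Stage 3.

**Step 4: each cut matters in few epochs.** We claim that for every $\omega\in S$,
$$\Big(\mathbb E\sum_j\zeta_j(\omega)^p\Big)^{1/p}\le5000\cdot2^{-D}.\tag{9}$$

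Let $Y$ be the number of epochs $l<J$ in which $\Xi_l\cup\Pi_l$ has a cut in $S$. By (1), Jensen's inequality, (7) and (5), the expected number of such cuts in epoch $l$ is at most
$$2Ap\,2^{lp}\,r\,\mathbb E(\rho_l+r)^{p-1}\le2Ap\,2^lr\,(\Gamma')^{1-1/p}\le2^{m+l-J}.$$
Count each of the last $m$ epochs as $1$, and use this bound for the others. This gives $\mathbb EY\le m+1$.

As $j$ varies, $\nu_j(\omega)$ takes at most $Y+2$ values. Fix one such value $v$. If $\nu_j(\omega)=v$ and $\zeta_j(\omega)\ne0$, then $v\ge j-m$, since each of $\tau(\omega)$, $\sigma_j$ and $J$ is at least $j-m$.

The indices $j\in[v-m,v+m]$ contribute at most $(2m+1)2^{-pD}$ to $\sum_j\zeta_j(\omega)^p$. The indices $j<v-m$ contribute at most $\sum_{l>m}2^{-pl}\le2^{-pD}$. Using (3), we obtain
$$\mathbb E\sum_j\zeta_j(\omega)^p\le(2m+2)(m+3)\,2^{-pD}\le1000\,p^4\,2^{-pD}.$$
Since $p^{4/p}\le e^{4/e}<5$, this proves (9).

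**Step 5: summing over epochs.** In each stage, the density satisfies
$$\phi_{j,t}(i,\theta)\le\kappa\,2^{jp}B_{j,t,i}^{\,p-1}\qquad\text{for }(i,\theta)\in S,$$
with $\kappa$ and $B$ as in the table. The last column is an upper bound $G$ on $\mathbb E\sum_j2^{jp}\int_0^1\|B_{j,t}\|^p\,dt$. The first row uses Theorem 5.1(c) and (6).

| Stage | $D$ | $\kappa$ | $B_{j,t,i}$ | $G$ |
|---|---|---|---|---|
| 1 | $0$ | $K$ | $\max\{b_{W_{j,t}(c)}(c)_i,\ \beta\lvert x_i-c_i\rvert\}$ | $\Gamma_c+L$ |
| 2 | $m$ | $Ap$ | $\lvert c_i-(a_j)_i\rvert+\lvert x_i-c_i\rvert$ | $\Gamma'$ |
| 3 | $0$ | $\varepsilon p$ | $\lvert c_i-(a_j)_i\rvert+\lvert x_i-c_i\rvert$ | $\Gamma'$ |

Let $S_i$ be the interval of thresholds that $S$ has in coordinate $i$. Let $\delta_i\le|x_i-c_i|$ be its length, and omit the coordinates with $\delta_i=0$. The sum of (8) over $j$ is at most
$$2eR_0\,\kappa\ \mathbb E\sum_j\int_0^1\sum_i\int_{S_i}\big(2^jB_{j,t,i}\big)^{p-1}\big(\delta_i\,\zeta_j(i,\theta)\big)\,\frac{d\theta}{\delta_i}\,dt.$$
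Each $d\theta/\delta_i$ is a probability measure. Apply Hölder's inequality jointly to the expectation, the sums and the integrals. By (9), the result is at most
$$2eR_0\,\kappa\,G^{1-1/p}\cdot5000\cdot2^{-D}\,r.$$

Recall that $R_0=512L^{1/p}$. In Stage 1, this bound is
$$O(K)\,L^{1/p}(\Gamma_c+L)^{1-1/p}\,r\le O(K)(\Gamma_c+L)\,r.$$
In Stages 2 and 3, it is $O(Lr)$ by (7). Adding $R_J=O(KLr)$ completes the proof of Theorem 5.4. ∎

### 7.5 Data sets and large exponents

**Proof of Theorem 5.5.** First let $p\le L$. Put
$$w_c=\sum_{x:\,c(x)=c}\|x-c\|,\qquad w=\sum_cw_c.$$
If $w=0$, any tree that separates the centers will do. Otherwise, take $\pi(c)=\frac1{2k}+\frac{w_c}{2w}$. Then $w_c\le2w\,\pi(c)$, so Theorems 5.3 and 5.4 give
$$\mathbb E\Big[\mathbf 1_{\mathrm{regular}}\sum_x\|T(x)-c(x)\|\Big]\le O(K)\sum_cw_c(L+\Gamma_c)=O(KL)\,w.$$
A run is regular with probability at least $1/2$. Hence some regular run has $\sum_x\|T(x)-c(x)\|=O(KL)\,w$. Since $K=O(\log(1+p))$, this is the required bound.

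Now let $L<p\le\infty$. For each unordered pair of distinct centers, let $v$ be their difference, and define a vector $\psi^v$ as follows.

- If $p<\infty$, put $\psi^v_i=(|v_i|/\|v\|)^{p-L}$.
- If $p=\infty$, let $\psi^v$ be the indicator of one coordinate where $|v_i|$ is largest.

In both cases $\sum_i\psi^v_i|z_i|^L\le\|z\|^L$ for all $z$, with equality at $z=v$. For finite $p$ this is Hölder's inequality.

Let $\psi=\sum_v\psi^v$, and define $\Phi(z)=(\psi_i^{1/L}z_i)_{i:\psi_i>0}$. Then, for all $z\in\mathbb R^d$ and all $q,q'\in U$,
$$\|\Phi(z)\|_L\le k^{2/L}\|z\|\le4\|z\|,\qquad\|\Phi(q)-\Phi(q')\|_L\ge\|q-q'\|.$$

Apply the first case to $\Phi(X)$ and $\Phi(U)$, with exponent $L$. The map $\Phi$ only rescales and omits coordinates, so the resulting tree pulls back to a threshold tree in $\mathbb R^d$. By the two inequalities above, the pulled-back tree satisfies the claim with factor $O(L\log(1+L))$. ∎

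## 8. The lower bound

Throughout this section, $k$ exceeds a sufficiently large absolute constant. For $p=\infty$ we read $1/p$ as $0$.

### 8.1 An isoperimetric inequality for boxes

Put
$$\gamma=\frac8{\ln k},\qquad s=\min\Big\{p,\frac{\ln k}{20}\Big\}\ge1,\qquad d=\lceil k^{1/5}\rceil,\qquad\Lambda(v)=(1+\gamma)^v-1.$$
Let $N$ be the largest integer with $\Lambda(N)\le s$. Then $N+1>\ln(1+s)/\gamma$, so
$$N\ge\tfrac1{16}\ln k\,\ln(1+s).\tag{10}$$
We also have $N=O(\log k\log\log k)$.

Let $Q$ be the distribution on $\{0,\dots,N\}$ with $Q(\{v,\dots,N\})=e^{-\Lambda(v)}$. The increments of $\Lambda$ are
$$\Lambda(v+1)-\Lambda(v)=\gamma(1+\Lambda(v))\ge\gamma.\tag{11}$$
So every atom of $Q$ has mass at least $e^{-s}\gamma/2\ge k^{-1/4}$.

For an interval $I=\{u,\dots,v\}$, form its *interior* $I^\circ$ by deleting $u$ if $u>0$, and deleting $v$ if $v<N$. A *box* is a product of $d$ intervals. Its interior is the product of their interiors.

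**Lemma 8.1.** *Every box $B$ satisfies $Q^d(B^\circ)\le Q^d(B)^{1+\gamma}$.*

*Proof.* Both sides factor over the coordinates. So it suffices to treat one interval $I=\{u,\dots,v\}$ with nonempty interior.

Write $Q(I)=e^{-\Lambda(u)}(1-e^{-w})$. Here $w=\Lambda(v+1)-\Lambda(u)$ if $v<N$, and $w=\infty$ if $v=N$. Define $u'$ and $w'$ in the same way for $I^\circ$.

By (11), $\Lambda(u')\ge(1+\gamma)\Lambda(u)$. This also holds when $u=u'=0$. It gives the required inequality for the first factor.

If $v=N$, the second factor equals $1$ for both intervals. Otherwise $0<w'\le w-\gamma$, by (11). The function $g(w)=\ln(1-e^{-w})$ is increasing and concave, and
$$g'(w)=\frac1{e^w-1}\ge\ln\Big(1+\frac1{e^w-1}\Big)=-g(w).$$
Hence $g(w')\le g(w)-\gamma g'(w)\le(1+\gamma)g(w)$. This is the required inequality for the second factor. ∎

### 8.2 The instance

**Lemma 8.2.** *There are $k$ centers in $\{0,\dots,N\}^d$ such that:*

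*(a) any two centers are at distance at least $\Delta=Nd^{1/p}/33$;*

*(b) every box $B$ with $Q^d(B)\ge k^{-1/2}$ contains at least two centers;*

*(c) if $k^{-1/2}\le Q^d(B)\le k^{-1/4}$, then $B^\circ$ contains at most $kQ^d(B)/2$ centers.*

*Proof.* Draw the centers independently from $Q^d$.

For (a), note that $Q(\{N\})\ge e^{-s}$. Also $\Lambda(\lfloor N/2\rfloor+1)\ge\sqrt{1+s}-1\ge\sqrt2-1$. So the values that are at most $N/2$ have total mass at least $1-e^{1-\sqrt2}>1/3$.

Thus, in each coordinate, two given centers differ by at least $N/2$ with probability at least $e^{-s}/3$. By the Chernoff bound, they do so in at least $de^{-s}/6$ coordinates, except with probability at most $\exp(-k^{3/20}/24)$. Since $s\le p$, their distance is then at least
$$\frac N2\Big(\frac{de^{-s}}6\Big)^{1/p}\ge\frac{Nd^{1/p}}{12e}\ge\Delta.$$

For a box as in (c), Lemma 8.1 gives
$$Q^d(B^\circ)\le k^{-\gamma/4}Q^d(B)=e^{-2}Q^d(B)\le Q^d(B)/4.$$
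By the Chernoff bound, each of (b) and (c) fails for a given box with probability at most $\exp(-\sqrt k/12)$.

The number of boxes is at most $(N+1)^{2d}=\exp(O(k^{1/5}\log\log k))$. A union bound over pairs and boxes completes the proof. ∎

**Proof of Theorem 5.6.** Let $\mathbf 1$ be the all-ones vector. For each center $c$ from Lemma 8.2, put into $X$ the two points $c+\mathbf 1$ and $c-\mathbf 1$, together with $k$ copies of $c$. Then
$$0<\mathrm{OPT}(X)\le2kd^{1/p}.$$
Take any threshold tree with at most $k$ leaves and arbitrary representatives. We show that its cost is at least $k\Delta/4$.

If two centers share a leaf, their copies alone cost at least $k\Delta$, by the triangle inequality. So assume that every leaf contains exactly one center.

The grid points that reach a node form a nonempty box. By Lemma 8.2(b), the box of every leaf has measure less than $k^{-1/2}$. On each path from the root to a leaf, mark the first node whose box has measure at most $k^{-1/4}$.

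A cut changes only one interval of a box, and every atom of $Q$ has mass at least $k^{-1/4}$. Hence every marked box has measure at least $k^{-1/2}$. The marked boxes partition the grid. By Lemma 8.2(c), their interiors contain at most $k/2$ centers in total.

For each of the other centers $c$, at least one of $c+\mathbf 1$ and $c-\mathbf 1$ does not reach the marked node of $c$. Choose one such point. It ends in the leaf of another center $c'$, and its distance from $c'$ is at least $\Delta-d^{1/p}\ge\Delta/2$.

We have chosen between $k/2$ and $k$ points. So each of them can be paired with its own copy of the center in its leaf. By the triangle inequality, each pair costs at least $\Delta/2$, whatever the representative of the leaf. The total cost is therefore at least $k\Delta/4$.

The ratio of this cost to $\mathrm{OPT}(X)$ is at least $\Delta/(8d^{1/p})=N/264$. By concavity, $\ln(1+s)\ge\frac1{20}\ln(1+\min\{p,\ln k\})$. The theorem now follows from (10). ∎
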